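# Learning to Cache from Hits Alone: Optimal Regret of the Caching Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cache that observes only its own hits must store an item in order to measure its popularity. Bura et al. called this problem the caching bandit. They found that full Dirichlet posterior sampling appears to have bounded regret, and left a proof open. We resolve this question, and determine the optimal coefficient of $\log T$ on every instance up to a universal factor. Bounded regret is possible exactly when the $C$th most popular item is at least as popular as all less popular items combined, and posterior sampling attains this threshold. Beyond the threshold, the optimal coefficient obeys an explicit square-root law. For Zipf exponents above one it stays bounded as the library grows, whereas the coefficient of posterior sampling grows linearly. We attain the optimal order with an algorithm that rules out unpopular items collectively, by accounting for the probability mass that remains.

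## I. Introduction

In many content distribution systems, a request is routed to a cache only if the item is stored there. Such a cache learns which of its own items are requested and how often it misses, but not which items caused the misses. It must therefore spend space on items that are probably unpopular, in order to make sure that they are.

Bura et al. [1] studied this problem for a cache of size $C$, a library of size $L$, and $T$ independent requests. Treating the items as unrelated bandit arms gives $O(\log T)$ regret, with a coefficient that grows with $L$. They obtained $O(1)$ regret when the algorithm is told the $C$th largest popularity and the gap below it.

One piece of structure needs no side information: popularities sum to one. Their algorithm CB-FPS uses this fact through an exact posterior on the simplex. It appeared to have bounded regret in simulation, and they posed a proof, even for special cases, as an open problem. Behind it lies a broader question. How much does conservation of probability reduce the cost of learning from hits?

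### Main Results

Let $a$ be the $C$th largest popularity, and let $m$ be the miss probability of the best cache.

We first identify the optimal regret. We define a number $\kappa$ by a program with one variable per item, and show that every consistent algorithm has regret at least $(\kappa/3-o(1))\log T$. The number $\kappa$ is positive exactly when $a<m$.

We then evaluate $\kappa$ through a truncated sum of square roots of popularities. For a Zipf law with exponent $1<\beta<2$, for example,
$$\kappa\asymp C\log C+\min\{L,\ C^{\beta/(\beta-1)}\}.$$
Once the library is large enough, further items do not raise the order of the coefficient of $\log T$.

We next settle the problem of [1]. For every Dirichlet prior, CB-FPS has $O(1)$ regret if $a>m$ and $\Theta(\log T)$ regret if $a<m$. At $a=m$ its regret is bounded under a mild condition on the prior. For Zipf laws we determine its logarithmic coefficient to within a factor $1-O(1/C)$, and find that it has order $C\log C+L$. Thus CB-FPS can miss the optimum by an arbitrarily large factor. Even its bounded regret can be exponential in $L$.

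Finally, we give an algorithm, CB-MA, that avoids both defects without side information. Its regret is at most $(8\kappa+o(1))\log T$ on every instance. When $a-m$ is at least a positive constant, its regret is $O(L\log^4L)$ uniformly in $T$.

### Related Work

Bandit methods were applied to caching in [2], and partial feedback with arbitrary requests is studied in [3]. For unrelated arms, the optimal coefficient has one term for each suboptimal arm [4], [5], and Thompson sampling attains it [6].

For structured problems, the optimal coefficient is the value of a semi-infinite program [7]. The closest such result is that of Komiyama et al. [8] for partial monitoring, where the value is attained under regularity conditions. For caching, that program has a variable for each suboptimal set of $C$ items. Our contribution is to reduce and evaluate it. It is also known that regret can be bounded when the best action certifies its own optimality [9], [10]. That principle suggests our threshold, but says nothing about posterior sampling.

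Gopalan et al. [11] analyze posterior sampling with coupled arms. Their bound holds with high probability, and requires a finitely supported prior with an atom at the truth. Tsuchiya et al. [12] bound expected regret in a Gaussian version of partial monitoring. Neither result covers CB-FPS. Posterior sampling was shown to be asymptotically suboptimal for linear bandits in [13].

We borrow several ideas. Proving first that the best action is played polynomially often follows [14], and separating out multiple simultaneous replacements follows [6]. Lemma 6 is a variant of a deviation bound in [15]. Contracting a log-concave function towards a point is classical; see [16]. Our audit is a split likelihood ratio test [17], and its preliminary exploration follows [8]. The square-root law resembles the truncated $2/3$-norm of identity testing [18].

## II. System Model

The library is $\{1,\dots,L\}$, and $1\le C<L$. At time $t$, the algorithm uses its history $h(t)$ to choose a set $C(t)$ of $C$ items. A request $x(t)$ is then drawn independently from a profile $\mu$ in the probability simplex $\mathcal P$. The algorithm observes $s(t)=x(t)$ if $x(t)\in C(t)$, and $s(t)=0$ otherwise.

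We consider profiles with positive, distinct entries. For the analysis we label the items so that $\mu_1>\dots>\mu_L>0$. The algorithm does not know this order. Write $\mu(S)=\sum_{i\in S}\mu_i$, and put
$$\mathcal C=\{1,\dots,C\},\qquad J=\{C+1,\dots,L\},$$
$$a=\mu_C,\qquad m=\mu(J),\qquad \Delta_j=a-\mu_j,\qquad \Delta_{\min}=\Delta_{C+1}.$$
We call $J$ the tail. Note that $m\ge a$ implies $|J|\ge2$.

Let $N_S(t)$ count the rounds before $t$ with cache $S$, and let $M_i(t)=\sum_{S\ni i}N_S(t)$. The expected regret is
$$\mathbb E[R(T)]=\sum_S\big(\mu(\mathcal C)-\mu(S)\big)\,\mathbb E[N_S(T+1)].$$
A round with cache $S$ costs at least $\sum_{k\in S\cap J}\Delta_k$. For $j\in J$, the cache $S_j=\{1,\dots,C-1,j\}$ costs exactly $\Delta_j$. An algorithm is *consistent* if its regret is $o(T^\gamma)$ for every $\gamma>0$ and every profile, in any order.

Let $p_S^\theta$ be the law of the observation under cache $S$ and $\theta\in\mathcal P$, and let $D_S(\theta)=\mathrm{KL}(p_S^\mu\|p_S^\theta)$. Define $\phi(x,y)=x\log(x/y)-x+y$, so that $\mathrm{KL}(p\|q)=\sum_s\phi(p(s),q(s))$. The function $\phi(x,y)$ increases as $y$ moves away from $x$, and
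$$\frac{(x-y)^2}{2\max(x,y)}\le\phi(x,y)\le\frac{(x-y)^2}{y}.\tag{1}$$

The letter $K$ denotes a constant that may change from line to line. It may depend on the instance, the prior and fixed parameters, but not on time or history.

## III. Limits of Caching with Partial Observation

### A. The Threshold for Bounded Regret

Caching $\mathcal C$ reveals $a$ and $m$ at no cost. It remains to exclude the tails that have enough room to hide a better item:
$$\Theta(a,m)=\Big\{\theta\in(0,\infty)^J:\ \sum_k\theta_k\le m,\ \max_k\theta_k\ge a\Big\}.$$
We measure the cost of doing so by
$$\kappa=\inf\Big\{\sum_{k\in J}n_k\Delta_k:\ n\ge0,\ \sum_{k\in J}n_k\phi(\mu_k,\theta_k)\ge1\ \text{ for all }\theta\in\Theta(a,m)\Big\}.\tag{2}$$

**Theorem 1.** *Every consistent algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\ge\frac\kappa3 .$$
*Moreover, $\kappa>0$ if and only if $a<m$.*

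We use the standard change of measure [4], [19].

**Lemma 2.** *Let $a<m$. Suppose a consistent algorithm has $\mathbb E[N_S(T+1)]/\log T\to r_S<\infty$ for all $S\ne\mathcal C$, along some sequence of horizons. Let $\theta\in\mathcal P$ be positive, equal to $\mu$ on $\mathcal C$, and satisfy $\theta_j\ge a$ for some $j\in J$. Then $\sum_{S\ne\mathcal C}r_SD_S(\theta)\ge1$.*

*Proof.* By perturbing the tail and using continuity, we may assume that $\theta_j>a$ and that $\theta$ has distinct entries. Let $E=\{N_{\mathcal C}(T+1)\ge T/2\}$. Consistency gives $\mathbb P_\mu(E)\to1$ and $\mathbb P_\theta(E)\le T^{-1+o(1)}$. By the chain rule and data processing,
$$\sum_S\mathbb E[N_S(T+1)]D_S(\theta)\ge\mathbb P_\mu(E)\log\frac1{\mathbb P_\theta(E)}-\log2 .$$
The claim follows since $D_{\mathcal C}(\theta)=0$. ∎

*Proof of Theorem 1.* If $a\ge m$, then $\Theta(a,m)$ is empty and $\kappa=0$. If $a<m$, it is nonempty, and any one constraint in (2) bounds the objective away from zero.

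Let $a<m$, and assume the limit inferior is finite. Pass to a sequence of horizons that attains it and along which all the limits $r_S$ exist. Put $n_k=\sum_{S\ni k}r_S$ for $k\in J$. The limit inferior is at least $\sum_kn_k\Delta_k$, so it suffices to show that $3n$ is feasible in (2).

Take $\theta\in\Theta(a,m)$ with $\theta_j\ge a$. Summing over tail indices,
$$a+\sum_{k\ne j}\min(\theta_k,\mu_k)\le m\le a+\sum_{k\ne j}\mu_k.$$
Hence some $\theta'\in\mathcal P$ equals $\mu$ on $\mathcal C$, has $\theta'_j=a$, and has $\min(\theta_k,\mu_k)\le\theta'_k\le\mu_k$ on the rest of the tail.

Let $S$ contain $q\ge1$ tail items. It omits $q$ items of $\mathcal C$, so its miss probability under $\theta'$ is at least $qa$. By (1) and Cauchy–Schwarz, the miss symbol contributes to $D_S(\theta')$ at most
$$\frac1{qa}\Big(\sum_{k\in S\cap J}(\mu_k-\theta'_k)\Big)^2\le\sum_{k\in S\cap J}\frac{(\mu_k-\theta'_k)^2}{a}\le2\sum_{k\in S\cap J}\phi(\mu_k,\theta'_k).$$
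Since $\phi(\mu_k,\theta'_k)\le\phi(\mu_k,\theta_k)$, we get $D_S(\theta')\le3\sum_{k\in S\cap J}\phi(\mu_k,\theta_k)$. Lemma 2 applied to $\theta'$ completes the proof. ∎

### B. A Square-Root Law

There are two ways to rule out a light item. We can measure it, or we can measure heavier items until too little mass is left for it to matter. The next theorem shows that these are essentially the only options.

Call $j\in J$ *near* if $\mu_j\ge2a/3$, and *far* otherwise. Define
$$H=\sum_{j\text{ near}}\frac a{\Delta_j},\qquad Q(x)=\min_{A\subseteq J:\ \mu(J\setminus A)\le xa}\ \frac1{a^2}\Big(\sum_{k\in A}\sqrt{\mu_k\Delta_k}\Big)^2 .$$

**Theorem 3.** *For every profile,*
$$\kappa\le2H+\min\{6(L-C),\ 72\,Q(1/6)\}.$$
*If $m\ge2a$, then also*
$$\kappa\ge\tfrac1{12}\big(H+\min\{L-C,\ Q(3)\}\big).$$

*Remark 1.* Both $H$ and $Q$ are invariant under rescaling of $\mu$. If $\mu$ is the normalized restriction of a fixed decreasing summable sequence, then $\kappa$ therefore stays bounded as $L\to\infty$.

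*Proof.* For the upper bound, assume $a<m$. By (1), the choice $n_j=2a/\Delta_j^2$ meets every constraint with $\theta_j\ge a$. It costs $2H$ for all near items together, and at most $6$ for each far item.

We can instead handle all far items at once. Let $A$ attain $Q(1/6)$, and put $Z=\sum_A\sqrt{\mu_k\Delta_k}$. For $k\in A$, add $n'_k=72Za^{-2}\sqrt{\mu_k/\Delta_k}$ to $n_k$. This costs $72\,Q(1/6)$.

Suppose $\theta\in\Theta(a,m)$ has $\theta_j\ge a$ for a far $j$. The deficits $\delta_k=(\mu_k-\theta_k)_+$ sum to at least $\Delta_j>a/3$, so those in $A$ sum to at least $a/6$. Therefore
$$\sum_An'_k\phi(\mu_k,\theta_k)\ge\sum_A\frac{n'_k\delta_k^2}{2\mu_k}\ge\frac{(a/6)^2}{2\sum_A\mu_k/n'_k}=1.$$

For the lower bound, let $n$ be feasible, with cost $\Gamma=\sum n_k\Delta_k$. Fix $j\in J$ and numbers $0\le\delta_k\le\mu_k/2$ with $\sum_{k\ne j}\delta_k\ge\Delta_j$. Taking $\theta_j=a$ and $\theta_k=\mu_k-\delta_k$ in (2) gives
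$$1\le\frac{n_j\Delta_j^2}a+2\sum_{k\ne j}\frac{n_k\delta_k^2}{\mu_k}.\tag{3}$$

We first show that $H\le8\Gamma$. For distinct near items $j,k$, take $\delta_k=\Delta_j$ and all other deficits zero. This gives $(n_j+3n_k)\Delta_j^2\ge a$.

If there are at least two near items, let $i$ be one with the smallest $n_i$. Every other near $j$ satisfies $4n_j\Delta_j^2\ge a$ and $4n_j\Delta_i^2\ge a$. Hence $4n_j\Delta_j$ is at least both $a/\Delta_j$ and $a/\Delta_i$, and $H\le8\Gamma$.

If $j$ is the only near item, take $\delta_k=\Delta_j\mu_k/(m-\mu_j)$. We have $m-\mu_j\ge a$, $\Delta_j\le a/3$, and $\mu_k\le2\Delta_k$ for far $k$. So (3) gives $1\le\frac43\Gamma\Delta_j/a$, and again $H\le8\Gamma$.

It remains to show that $\Gamma<(L-C)/2$ implies $Q(3)\le4\Gamma$. Choose $j$ with $n_j\Delta_j<1/2$. By (3), whenever the allowed deficits sum to $a$,
$$\sum_{k\ne j}n_k\delta_k^2/\mu_k>1/4.\tag{4}$$
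Let $B=\{k\in J\setminus\{j\}:n_k\le1/(2a)\}$. If $\mu(B)\ge2a$, then $\delta_k=a\mu_k/\mu(B)$ on $B$ contradicts (4). Thus $A=J\setminus(B\cup\{j\})$ satisfies $\mu(J\setminus A)\le3a$.

Put $V=\sum_A\mu_k/n_k$. If $V\ge4a^2$, then $\delta_k=a\mu_k/(n_kV)$ on $A$ is allowed and contradicts (4). So $V<4a^2$, and Cauchy–Schwarz gives $a^2Q(3)\le V\Gamma\le4a^2\Gamma$. ∎

**Corollary 4.** *Fix $\beta>0$ and let $\mu_k\propto k^{-\beta}$. For all sufficiently large $C$ and all $L\ge3C$, with constants depending only on $\beta$,*
$$\kappa\asymp C\log C+\min\{L,q_\beta\},\qquad q_\beta=\begin{cases}\infty,&\beta\le1,\\ C^{\beta/(\beta-1)},&1<\beta<2,\\ C^2\log^2C,&\beta=2,\\ C^2,&\beta>2.\end{cases}$$

*Proof.* Put $y_k=(C/k)^\beta$, so that $\mu_k=ay_k$. We have $a/\Delta_k\asymp C/(k-C)$ for $C<k\le2C$, and $\Delta_k\asymp a$ for $k>2C$. Hence $H\asymp C\log C$. Also $m\ge2a$ for large $C$.

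Let $Z(x)=\sum_{2C<k\le x}\sqrt{y_k}$. For $\beta>1$, put $k_0=C^{\beta/(\beta-1)}$. For each fixed $b>0$, comparison with integrals gives
$$Z(bk_0)^2\asymp q_\beta,\qquad\sum_{k>bk_0}y_k\sim\frac{b^{1-\beta}}{\beta-1}.$$
Taking $b$ large and $A=\{k\in J:k\le bk_0\}$ gives $Q(1/6)\le(C+Z(bk_0))^2=O(q_\beta)$.

For the lower bound, let $k_1=L$ if $\beta\le1$. Otherwise let $k_1=\min\{L,\lfloor bk_0\rfloor\}$, now with $b$ small. For large $C$ we then have $k_1\ge3C$ and $k_1y_{k_1}\ge18$. Hence
$$Z(k_1)\ge k_1\sqrt{y_{k_1}}/3\ge\sqrt{2k_1}.$$
Removing items of total mass at most $3a$ reduces this sum by at most $3/\sqrt{y_{k_1}}\le Z(k_1)/2$. Thus $Q(3)=\Omega(Z(k_1)^2)$. This is $\Omega(L)$ if $k_1=L$, and $\Omega(q_\beta)$ otherwise. Theorem 3 gives the result. ∎

## IV. Caching Bandit with Full Posterior Sampling

Let $f_0$ be a Dirichlet prior with arbitrary positive parameters $\alpha_1,\dots,\alpha_L$. The posterior at time $t$ is $df_t\propto\Lambda_t\,df_0$, where
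$$\Lambda_t(\theta)=\prod_{\tau<t}\frac{p^\theta_{C(\tau)}(s(\tau))}{p^\mu_{C(\tau)}(s(\tau))}.$$
The denominator only normalizes $\Lambda_t(\mu)$ to one. CB-FPS [1] draws $\theta(t)\sim f_t$ and caches the items with the $C$ largest coordinates. Define
$$d_j=\phi(\mu_j,a)+\phi(m+\Delta_j,m),\qquad\kappa_{\rm FPS}=\sum_{j\in J}\frac{\Delta_j}{d_j},\qquad W=\sum_{j\in J}\frac{\mu_j\Delta_j^2}{a^3}.$$

**Theorem 5.** *CB-FPS has the following guarantees.*

*(a) For every profile, $\mathbb E[R(T)]=O(\log T)$.*

*(b) If $a>m$, then $\mathbb E[R(T)]=O(1)$. The same holds if $a=m$ and $\sum_{k\in J\setminus\{j\}}\alpha_k>2$ for every $j\in J$.*

*(c) If $a<m$, then $\mathbb E[R(T)]=\Theta(\log T)$, and*
$$\Big(1-\frac7W\Big)\kappa_{\rm FPS}\le\liminf_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\le\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\le\kappa_{\rm FPS}.$$

*Remark 2.* Suppose that all $\alpha_i>2$, or that the prior is uniform and $L\ge C+4$. Then CB-FPS has bounded regret if and only if $a\ge m$. By Theorem 1, no consistent algorithm has bounded regret on any other profile. The experiment in [1] used $L=100$, $C=1$ and $\beta=2$, where $a>1/2>m$. With $C=2$, the same profile has $a<m$.

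*Remark 3.* When $a<m$, (1) gives $\Delta_j^2/(2a)\le d_j\le2\Delta_j^2/a$. In the setting of Corollary 4, it follows that $\kappa_{\rm FPS}\asymp C\log C+L$. The items $2C<j\le3C$ give $W=\Omega(C)$. For $\beta>1$ and fixed large $C$, CB-FPS therefore exceeds the optimal coefficient by a factor linear in $L$.

We use three lemmas to prove Theorem 5. Let $\hat p_S(t)$ be the empirical law of the observations made with cache $S$ before time $t$. Omitting unused caches, put
$$X_t=\sum_SN_S(t)\,\mathrm{KL}(\hat p_S(t)\|p_S^\mu).$$

**Lemma 6.** *For every $\theta\in\mathcal P$ and every item $i$,*
$$\log\Lambda_t(\theta)=X_t-\sum_SN_S(t)\,\mathrm{KL}(\hat p_S(t)\|p_S^\theta)\le2X_t-M_i(t)(\theta_i-\mu_i)^2.\tag{5}$$
*For every fixed $x>0$, $\ \mathbb P(\max_{\tau\le t}X_\tau>x\log t)\le t^{-x+o(1)}$.*

*Proof.* The identity follows by grouping the factors of $\Lambda_t$. For $S\ni i$, Pinsker's inequality and the triangle inequality give
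$$(\theta_i-\mu_i)^2\le\mathrm{KL}(\hat p_S\|p_S^\theta)+\mathrm{KL}(\hat p_S\|p_S^\mu).$$
This proves (5).

Fix $\eta\in(0,1)$ and a cache $S$. Let $p=p_S^\mu$ have smallest entry $p_0>0$. We construct $O(\log t)$ distributions such that every $\hat p$ has one, say $q$, with
$$\mathrm{KL}(\hat p\|q)\le\eta\,\mathrm{KL}(\hat p\|p)+K/t^2.\tag{6}$$
Write $r=\|\hat p-p\|_1$, so that $\mathrm{KL}(\hat p\|p)\ge r^2/2$. On $\{r\ge p_0/2\}$, a fixed finite set of positive distributions suffices by compactness. Within $\{r<p_0/2\}$, (1) gives $\mathrm{KL}(\hat p\|q)\le2\|\hat p-q\|_1^2/p_0$. There we take $q=p$ if $r\le1/t$. We cover each remaining dyadic shell $\rho\le r<2\rho$ by a net of mesh $\rho\sqrt{\eta p_0}/2$, which needs a bounded number of points.

Each choice of one such $q_S$ per cache defines a nonnegative martingale of mean one, namely the running product of the ratios $q_{C(\tau)}(s(\tau))/p^\mu_{C(\tau)}(s(\tau))$. By (6), at each time $\tau\le t$ one of these martingales is at least $e^{(1-\eta)X_\tau-K}$. There are $(\log t)^{O(1)}$ of them. Ville's maximal inequality bounds the probability by $(\log t)^{O(1)}t^{-(1-\eta)x}$, and $\eta$ is arbitrary. ∎

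We also need a standard property of Dirichlet laws. For a nonempty set $U$ of items, write $\theta=(v,w)$, where
$$v=\big((\theta_i)_{i\notin U},\,\theta(U)\big),\qquad w=(\theta_i/\theta(U))_{i\in U}.\tag{7}$$
Under any Dirichlet law, $v$ and $w$ are independent Dirichlet vectors, and $w$ keeps the parameters indexed by $U$. A round whose cache avoids $U$ contributes a factor to $\Lambda_t$ that depends only on $v$.

The next lemma is the main tool. It compares posterior probabilities with an exponent below one, and without losing a power of $t$.

**Lemma 7.** *Fix $\epsilon\in(0,1)$ and $c>0$. For all large $t$, the following holds whenever $X_t\le2\log t$. For every Borel set $A\subseteq\mathcal P$ and every $\nu\in\mathcal P$ with $\min_i\nu_i\ge c$,*
$$f_t(A)\le K(\log t)^{2L}\Big(\frac{\sup_A\Lambda_t}{\Lambda_t(\nu)}\Big)^{1-\epsilon}f_t\big((1-\epsilon)\nu+\epsilon\mathcal P\big).$$

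*Proof.* Let $\lambda$ be the uniform law on $\mathcal P$. Put $I=\int\Lambda_t^\epsilon\,d\lambda$ and $B=(1-\epsilon)\nu+\epsilon\mathcal P$. As a product of nonnegative linear functions, $\Lambda_t$ is log-concave. The prior density is bounded below on $B$. Substituting $(1-\epsilon)\nu+\epsilon\theta$ therefore gives
$$\int_B\Lambda_t\,df_0\ge K^{-1}\Lambda_t(\nu)^{1-\epsilon}I.$$
Also $\int_A\Lambda_t\,df_0\le(\sup_A\Lambda_t)^{1-\epsilon}\int\Lambda_t^\epsilon\,df_0$. It thus suffices to prove
$$\int\Lambda_t^\epsilon\,df_0\le K(\log t)^{2L}I.\tag{8}$$
This is immediate if all $\alpha_i\ge1$. We now treat general $\alpha$.

On $(1-1/t)\mu+\mathcal P/t$ we have $\Lambda_t\ge1/e$, so $I\ge t^{1-L}/e$. Hence the region where $\Lambda_t^\epsilon<t^{-L}$ contributes at most $eI$ to (8).

Let $U=\{i:M_i(t)\le\log^2t\}$. On the remaining region, (5) gives $\theta_i=\mu_i+o(1)$ uniformly for $i\notin U$. If $U$ is empty, the prior density is bounded there and we are done. Otherwise use (7). The vector $v$ is within $o(1)$ of its true value, which is positive. Its density under $f_0$ is thus at most $K$ times its density under $\lambda$.

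Put $\sigma=1/\log^2t$, and replace $w$ by $w'=(1-\sigma)w+\sigma z$, where $z$ is independent and uniform on the simplex of $U$. The density of $w'$ with respect to the uniform law is at most $\sigma^{-L}$. At most $L/\sigma$ factors of $\Lambda_t$ change, and each retains at least a fraction $1-\sigma$ of its value. So $\Lambda_t(v,w)\le4^L\Lambda_t(v,w')$. Integrating proves (8). ∎

Call round $t$ *typical* if
$$X_t\le2\log t,\qquad N_{\mathcal C}(t)>\log^2t,\qquad\Lambda_t(\theta(t))\ge t^{-5}.$$

**Lemma 8.** *The expected number of rounds that are not typical is finite.*

*Proof.* The first condition fails with summable probability by Lemma 6. When it holds, Lemma 7 with $\nu=\mu$ and $\epsilon=1/2$ shows that the third fails with probability at most $K(\log t)^{2L}t^{-5/2}$.

For the second, take $\epsilon=\Delta_{\min}/3$. Every point of $(1-\epsilon)\mu+\epsilon\mathcal P$ selects the cache $\mathcal C$. Let
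$$G_t=\{\max_{\tau\le t}X_\tau\le(1+\epsilon)\log t\}.$$
By Lemma 6, $\sum_t\mathbb P(G_t^c)<\infty$. On $G_t$ we have $\sup\Lambda_\tau\le e^{X_\tau}\le t^{1+\epsilon}$ for $\tau\le t$. For large $t$ and $t/2\le\tau<t$, Lemma 7 with $A=\mathcal P$ and $\nu=\mu$ then gives
$$\mathbb P(C(\tau)=\mathcal C\mid h(\tau))\ge\frac{t^{-1+\epsilon^2}}{K(\log t)^{2L}}.$$
Let $Y_t$ be the sum of these conditional probabilities over all $\tau<t$. For large $t$, we have $Y_t\ge t^{\epsilon^2/2}$ on $G_t$. Since $\exp(Y_t/2-N_{\mathcal C}(t))$ is a supermartingale,
$$\mathbb P\big(G_t,\ N_{\mathcal C}(t)\le\log^2t\big)\le\exp\big(\log^2t-t^{\epsilon^2/2}/2\big).$$
This is summable. ∎

*Proof of Theorem 5.* In a typical round, (5) gives
$$M_i(t)\,(\theta_i(t)-\mu_i)^2\le9\log t\quad\text{for all }i.\tag{9}$$
In particular, $|\theta_i(t)-\mu_i|\le3/\sqrt{\log t}$ for $i\in\mathcal C$.

*Part (a).* If a typical round caches $j\in J$, then $\theta_j(t)\ge a-o(1)$. For large $t$, (9) forces $M_j(t)\le K\log t$. So on every sample path, at most $K\log T$ typical rounds up to $T$ are suboptimal. Lemma 8 proves (a).

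*Part (b), $a>m$.* In a typical round, the sampled tail has total mass $m+o(1)$, while each coordinate in $\mathcal C$ is at least $a-o(1)$. Every sufficiently late typical round is therefore optimal, and Lemma 8 applies.

*Part (b), $a=m$.* Consider a late typical round that caches $j\in J$. Then $\theta_j(t)\ge a-o(1)$, and all other tail coordinates are $o(1)$. Every tail coordinate thus differs from its true value by at least a positive constant. By (9), at most $K_1\log t$ earlier rounds were suboptimal, for a fixed $K_1$. Call this last event $E_t$. It depends only on the history.

For large $t$, $E_t$ implies $N_{\mathcal C}(t)\ge t/2$. Use (7) with $U=J$, write $\mu=(v^*,w^*)$, and put $\rho=5\sqrt{(\log t)/t}$. By (9), the sample in our round lies in $\mathcal V\times\mathcal W$, where
$$\mathcal V=\{v:\max_{i\in\mathcal C}|v_i-\mu_i|\le\rho\},\qquad\mathcal W=\{w:\max_kw_k\ge1-K\rho\}.$$

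Let $g(v)$ be the product of the factors of $\Lambda_t$ from rounds with cache $\mathcal C$. For $v\in\mathcal V$, replacing $v$ by $v^*$ changes each other factor by a ratio $1+O(\rho)$. So on $E_t$, $\Lambda_t(v,w)$ is within a factor two of $g(v)\Lambda_t(v^*,w)$. Consequently
$$f_t(\mathcal V\times\mathcal W)\le f_t(w\in\mathcal W\mid v\in\mathcal V)\le4\,\frac{\int_{\mathcal W}\Lambda_t(v^*,w)\,df_0(w)}{\int\Lambda_t(v^*,w)\,df_0(w)}.$$
On $E_t$ we have $\Lambda_t(v^*,w)\ge1/K$ whenever $w\ge(1-1/\log t)w^*$ coordinatewise. The denominator is therefore at least $(\log t)^{-L}/K$.

The numerator has expectation $f_0(w\in\mathcal W)$, because $\mathbb E[\Lambda_t(\theta)]=1$ for each fixed $\theta$. Under the prior, $1-w_j$ has a Beta law with first parameter $\sum_{k\in J\setminus\{j\}}\alpha_k$. Let $\gamma>2$ be the least of these parameters. Then $f_0(w\in\mathcal W)\le K\rho^\gamma$. Round $t$ is thus typical and suboptimal with probability at most $t^{-\gamma/2+o(1)}$, which is summable.

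*Part (c), upper bound.* By Lemma 6, there is a sequence $x_T=o(\log T)$ with $\mathbb P(\max_{t\le T}X_t>x_T)\to0$. We retain only the typical rounds with $\sqrt{\log T}\le t\le T$ and $X_t\le x_T$. By Lemma 8 and the pathwise bound in (a), the other rounds contain $o(\log T)$ suboptimal choices in expectation. In retained rounds, the sample lies in
$$\mathcal N=\{\theta\in\mathcal P:\max_{i\in\mathcal C}|\theta_i-\mu_i|\le\zeta_T\}$$
for a deterministic $\zeta_T\to0$. Fix $\eta>0$.

First consider $S=S_j$ and a history with $X_t\le\min(x_T,2\log t)$ and $N_S(t)\ge(1+\eta)(\log T)/d_j$. Then $\mathrm{KL}(\hat p_S\|p_S^\mu)=o(1)$. To choose $S$ in a retained round, the sample must lie in
$$A=\{\theta\in\mathcal N:\theta_j\ge a-\zeta_T\}.$$
If $\theta=\mu$ on $\mathcal C$ and $\theta_j\ge a$, then
$$D_S(\theta)=\phi(\mu_j,\theta_j)+\phi(m+\Delta_j,\ m+a-\theta_j)\ge d_j.$$
Compactness and lower semicontinuity give $\mathrm{KL}(\hat p_S\|p_S^\theta)\ge d_j-o(1)$ uniformly on $A$. By (5), $\sup_A\Lambda_t\le T^{-1-\eta/2}$ for large $T$. Lemma 7 with $\nu=\mu$ and small $\epsilon$ gives $f_t(A)=o(1/T)$. As $\eta$ is arbitrary,
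$$\mathbb E[N_{S_j}(T+1)]\le(1/d_j+o(1))\log T.\tag{10}$$

Any other suboptimal $S$ omits an item $i<C$ and contains some $j\in J$. To choose it in a retained round, the sample must lie in
$$A=\{\theta\in\mathcal N:\theta_j\ge\mu_{C-1}-\zeta_T\}.$$
Suppose $X_t\le\min(x_T,2\log t)$ and $N_S(t)\ge\eta\log T$. By (5), $\Lambda^*=\sup_A\Lambda_t\le T^{-c}$ for a constant $c>0$. We may assume $f_t(A)>0$. Let $\theta^*$ attain the supremum, and put
$$\epsilon=(\mu_{C-1}-a)/4,\qquad\nu=(1-\epsilon)\theta^*+\epsilon\mu.$$
Then $\min_i\nu_i\ge\epsilon\mu_L$, and $\Lambda_t(\nu)\ge(\Lambda^*)^{1-\epsilon}$ by log-concavity. For large $T$, every $\theta\in(1-\epsilon)\nu+\epsilon\mathcal P$ has
$$\theta_j\ge a+2\epsilon-\zeta_T>a+\epsilon+\zeta_T\ge\theta_C,$$
and so selects a suboptimal cache. Lemma 7 gives
$$f_t(A)\le K(\log T)^{2L}\,T^{-c\epsilon(1-\epsilon)}\,\mathbb P(C(t)\ne\mathcal C\mid h(t)).$$
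By (a), the expected sum of the right side over $t\le T$ is $o(1)$. As $\eta$ is arbitrary, $\mathbb E[N_S(T+1)]=o(\log T)$. With (10), this proves the upper bound.

*Part (c), lower bound.* Part (a) and Theorem 1 give $\Omega(\log T)$. For the stated coefficient we may assume $W>7$. Take a sequence attaining the limit inferior, along which the limits $r_S$ exist. We have shown that $r_{S_k}\le1/d_k\le2a/\Delta_k^2$, and that all other $r_S$ vanish.

Fix $j\in J$, and put $V=\sum_{k\in J\setminus\{j\}}\mu_k\Delta_k^2\ge(W-1)a^3$. Obtain $\theta$ from $\mu$ by raising $\mu_j$ to $a$ and lowering each other tail coordinate by
$$\delta_k=\Delta_j\mu_k\Delta_k^2/V\le\mu_k/2.$$
Then $D_{S_j}(\theta)=d_j$, and (1) gives $D_{S_k}(\theta)\le3\delta_k^2/\mu_k$ for $k\ne j$. By Lemma 2,
$$r_{S_j}d_j\ge1-\frac{6a\Delta_j^2}V\ge1-\frac6{W-1}\ge1-\frac7W.$$
Multiply by $\Delta_j/d_j$ and sum over $j$. ∎

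The constant in part (b) can be very large, even on the family simulated in [1].

**Proposition 9.** *Let $C=1$ and $\mu_k\propto k^{-2}$, and use the uniform prior. For $T\ge e^{L/128}$, CB-FPS has $\mathbb E[R(T)]\ge\exp(L/128-O(\log^2L))$.*

*Proof.* Take $L$ large and $T=\lceil e^{L/128}\rceil$. Both $\mu_2$ and $\mu_1-\mu_2$ exceed $1/7$. Let $b_n$ count the requests for item 2 among the first $n$. A random walk with positive drift stays nonnegative with positive probability. So $b_n\ge n/8$ holds for all $n$ with probability at least an absolute constant. Condition on such a request sequence.

If item 2 was cached in the first $n$ rounds, the posterior of $\theta_2$ is $\mathrm{Beta}(1+b_n,\ L-1+n-b_n)$. The normalized vector of other coordinates is independent of $\theta_2$ and uniform. For any $y\in(0,1)$, the probability $q_n$ of caching item 2 again satisfies
$$q_n\ge\mathbb P\big(\mathrm{Bin}(n+L-1,y)\le b_n\big)\,\big(1-Le^{-(L-2)y}\big).$$
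For $n\le200\log L$, taking $y=2(\log L)/(L-2)$ gives $q_n\ge L^{-3}$. For larger $n$, taking $y=n/(16(n+L))$ and using Chernoff's bound gives
$$1-q_n\le e^{-n/48}+Le^{-\min(n,L)/64}.$$
These terms sum to $o(1)$ over $200\log L<n<T$. Thus item 2 is cached in all $T$ rounds with probability at least $e^{-O(\log^2L)}$. ∎

## V. Caching Bandit with Mass Accounting

CB-FPS explores an item only when that item might belong in the cache. Theorem 3 calls for something different: measuring items already known to be suboptimal, because their mass cannot also belong to another item. We now give an algorithm, CB-MA, that does so. It keeps a candidate cache $S$ and works in phases with a growing confidence parameter $\ell$.

**Algorithm 1: CB-MA.** Start with any $S$. For $\ell=2,4,8,\dots$, run the following phase.

1. **Check.** Cache $S$ for $\ell^2$ rounds. Let $i^\circ$ be its least requested item. Let $\hat a$ be the hit frequency of $i^\circ$ minus $\ell^{-1/2}$, and let $\hat m$ be the miss frequency plus $\ell^{-1/2}$. If $\hat a>\hat m$, go to Step 4.

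2. **Survey.** For each item $i$, use a cache containing $i$ for $\lceil\sqrt\ell\rceil$ rounds, and let $\nu_i$ be its hit frequency in those rounds. If $S$ is not the set of top $C$ items of $\nu$ (ties broken by a fixed rule), replace $S$ by that set and end the phase. Also end the phase unless $0<\nu_k<\hat a$ for all $k\notin S$.

3. **Audit.** Here all sums and vectors are indexed by $k\notin S$. Minimize $\sum n_k(\hat a-\nu_k)$ subject to $\ell^{-1/2}\le n_k\le\ell$ and
$$\sum n_k\phi(\nu_k,\theta_k)\ge2\quad\text{for all }\theta\in\Theta(\hat a,\hat m).$$
End the phase if this is infeasible. Otherwise, for each $k$, cache $(S\setminus\{i^\circ\})\cup\{k\}$ for $T_k=\lceil n_k\ell\rceil$ rounds, and count the hits $b_k$ on item $k$. End the phase unless
$$\sum\Big[b_k\log\frac{\nu_k}{\theta_k}-T_k(\nu_k-\theta_k)\Big]\ge\ell\quad\text{for all }\theta\in\Theta(\hat a,\hat m).\tag{11}$$

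4. **Commit.** Cache $S$ for $\lceil e^\ell/\ell\rceil$ rounds.

**Theorem 10.** *For every profile, CB-MA satisfies*
$$\limsup_{T\to\infty}\frac{\mathbb E[R(T)]}{\log T}\le8\kappa .$$
*If $a>m$, then for all $T$, with an absolute implied constant,*
$$\mathbb E[R(T)]=O\Big(\frac{L\log^4L}{(a-m)^8}\Big).$$

*Remark 4.* By Theorem 1, the coefficient is within a factor $24$ of the best possible on every profile. This is an asymptotic statement, and the lower-order terms do depend on $L$. On the instances of Proposition 9 we have $a-m>1/5$, so the regret of CB-MA is $O(L\log^4L)$.

*Proof.* We first bound the cost of wrong commitments. Suppose a phase starts with $S\ne\mathcal C$. By Hoeffding's inequality, except with probability $2e^{-2\ell}$,
$$\hat a\le\min_{i\in S}\mu_i\qquad\text{and}\qquad\hat m\ge1-\mu(S).$$
In that case $(\mu_k)_{k\notin S}\in\Theta(\hat a,\hat m)$, and Step 1 does not jump to Step 4. Conditionally on the data before the audit, the $b_k$ are independent, and
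$$\mathbb E[(\nu_k/\mu_k)^{b_k}]=(1+\nu_k-\mu_k)^{T_k}\le e^{T_k(\nu_k-\mu_k)}.$$
By Markov's inequality, (11) holds at $\theta_k=\mu_k$ with probability at most $e^{-\ell}$. All wrong commitments together therefore cost at most $\sum_\ell3e^{-\ell}\lceil e^\ell/\ell\rceil=O(1)$, since $\ell$ runs over powers of two.

It remains to treat Steps 1–3, which last at most $3L\ell^2$ rounds. Fix $0<\rho\le\Delta_{\min}$. Call a phase *accurate* if it starts with $S=\mathcal C$ and every frequency it measures is within $\rho$ of its mean.

A phase measures at most $2L+1$ frequencies, each from at least $\sqrt\ell$ fresh requests. It ends with a wrong candidate only if Step 1 accepts one or the survey misranks the items. This has probability at most $2e^{-2\ell}+2Le^{-\Delta_{\min}^2\sqrt\ell/2}$. Applying this bound to the preceding phase, and Hoeffding's inequality to the current one, gives
$$\mathbb P(\text{phase }\ell\text{ is not accurate})\le\min\{1,\ K_0Le^{-c_0\rho^2\sqrt\ell}\}\tag{12}$$
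with absolute constants $K_0,c_0>0$. Multiplying by $3L\ell^2$ and summing shows that inaccurate phases cost $O(L\rho^{-8}\log^4L)$ in total.

If $a>m$, take $\rho=(a-m)/4$, which is at most $\Delta_{\min}$. An accurate phase with $\ell>\rho^{-2}$ jumps from Step 1 to Step 4 and has no regret. The earlier phases cost $O(L\rho^{-4})$. This proves the second claim.

For the first claim, fix $\eta>0$. By (2), there is a strictly positive vector $n^\circ$ with
$$\sum n^\circ_k\Delta_k\le2\kappa+\eta,\qquad\inf_{\theta\in\Theta(a,m)}\sum n_k^\circ\phi(\mu_k,\theta_k)>2,$$
where an empty infimum is infinite.

For small $\rho$ and large $\ell$, the vector $n^\circ$ is feasible in the audit of every accurate phase. Otherwise there would be a sequence $(\nu,\hat a,\hat m)\to(\mu,a,m)$ and vectors $\theta\in\Theta(\hat a,\hat m)$ with $\sum n^\circ_k\phi(\nu_k,\theta_k)<2$. These vectors are bounded, and they stay away from zero because $n^\circ$ is positive. A limit point would lie in $\Theta(a,m)$ and contradict the choice of $n^\circ$.

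Take $\rho$ small and $\ell$ large, and consider an accurate phase that does not jump to Step 4. It has $i^\circ=C$ and passes the survey. Its audit weights $\hat a-\nu_k$ are arbitrarily close to $\Delta_k$, so its solution satisfies $\sum n_k\Delta_k\le2\kappa+2\eta$. In particular $\sum T_k\le K\ell$, with $K$ independent of $\rho$.

Put $z_k=b_k/(T_k\nu_k)=1+O(\rho)$. The left side of (11) equals
$$\sum T_k\big[z_k\phi(\nu_k,\theta_k)+(z_k-1)(\nu_k-\theta_k)\big].$$
Since $|\nu_k-\theta_k|\le2$, this is at least $(2-O(\rho))\ell\ge\ell$. The phase therefore commits. Its regret is at most $(2\kappa+2\eta)\ell+O(L\sqrt\ell)$.

Let $\ell_T$ be the first phase parameter with $e^\ell/\ell\ge T$, so that $\ell_T\le(2+o(1))\log T$. The accurate phases up to $\ell_T$ cost at most
$$(2\kappa+2\eta)\cdot2\ell_T+o(\log T).$$
For large $T$, a later phase starts by time $T$ only if its predecessor was inaccurate. By (12), such phases cost $O(1)$ in expectation. The limit superior is thus at most $8\kappa+8\eta$, and $\eta$ is arbitrary. ∎

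## VI. Conclusion

We determined how much a cache that sees only its hits can gain from the fact that popularities sum to one. Bounded regret is possible exactly when $a\ge m$, and full posterior sampling attains this threshold, which answers the question of [1]. When $a<m$, the optimal coefficient of $\log T$ lies between $\kappa/3$ and $8\kappa$. It stays bounded as the library grows under any fixed summable popularity law. Posterior sampling misses this saving on Zipf laws, while mass accounting obtains it. The optimal lower-order terms, and hence the horizon at which the saving appears, remain open.
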